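# A sharp, variance-adaptive generalization bound for additive models with random networks under *m*-dependent observations

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Wang *et al.* (2018) introduced an additive model with random networks (FNAM) for imaging genetics. For $m$-dependent samples, they bounded its estimation error at the rate $\sqrt{\log \nu/\nu}$, where $\nu=\lfloor n/(m+1)\rfloor$. Faster rates are known for least squares methods. These bounds either charge a worst-case price for every direction of the feature space, or need regular inputs and a large enough sample. Rare genetic variants violate the latter requirement.

**Results:** We prove an oracle inequality for the unchanged FNAM estimator that holds for every input distribution, every regularization parameter and every $n\ge m+1$. The approximation error has coefficient one, and the variance of the central limit theorem has coefficient $1+\varepsilon$. The worst-case price $1/\nu$ is multiplied only by the part of the effective dimension carried by points of very high leverage or large residual. In all cases the estimation error is $O(N/\nu)$, where $N$ is the effective dimension, with no logarithmic factor. We also show that the variance term is asymptotically exact, and that no estimator avoids the price for high-leverage points.

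## 1 Introduction

FNAM predicts a brain endophenotype from $d$ genetic markers. It passes each marker through $h$ hidden nodes with random weights and fits the output layer by ridge regression with parameter $\gamma$. For responses in $[-k,k]$ and $m$-dependent observations, Theorem 1 of Wang *et al.* (2018) bounds the error of the clipped predictor by

$$E\|\pi(f_{\mathbf z})-f_\rho\|^2\le \mathcal D(\gamma)+c\sqrt{\frac{\log\nu-\frac12\log\gamma}{\nu}} . \tag{1}$$

Here $\mathcal D(\gamma)$ is the regularized approximation error, and the constant $c$ produced by their proof grows with $hd$.

Two questions arise. What is the correct worst-case order? And when is the worst case actually paid? The second question matters for genetic data. Most directions of the feature space are observed many times, so the error there should depend on the real noise level and the real correlations. A few directions, such as those of rare genotypes, may never be observed. A useful bound should keep these two kinds of directions apart.

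This paper makes the following contributions:

- We prove an oracle inequality with leading constant one that separates the true variance from the cost of rare directions. It needs no moment equivalence, no correct specification and no burn-in. To our knowledge it is new even for independent samples.
- We replace the last term of (1) by $40k^2N/\nu$, where $N\le hd$ is the effective dimension.
- We show that both main terms of the new inequality are necessary.

**Notation:** For a function $g$ of $z=(\mathbf x,y)$, we write $Pg=\int g\,d\rho$ and $P_ng=\frac1n\sum_{i=1}^n g(Z_i)$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors, the operator norm for matrices and the $L^2_{\rho_{\mathcal X}}$ norm for functions. The positive semidefinite order is $\preceq$, and $\|\mathbf u\|_B^2=\mathbf u^{\mathrm T}B\mathbf u$ for $B\succeq0$. Throughout, $\nu=\lfloor n/(m+1)\rfloor\ge1$.

## 2 Related work

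For independent samples and $D$ features, Györfi *et al.* (2002, Theorem 11.3) bounded the error of clipped least squares by eight times the approximation error plus $O(k^2D\log n/n)$. Mourtada *et al.* (2021) obtained coefficient one and remainder $8k^2D/(n+1)$. However, their leave-one-out proof needs exchangeable data, and the bound does not improve when the noise is small. Mourtada and Rosasco (2022) gave a ridge bound in terms of the noise variance and the effective dimension. It assumes independent data, a correctly specified model and feature vectors of norm at most $R$, and its terms are multiplied by powers of $1+R^2/(\gamma n)$.

For mixing samples, Steinwart and Christmann (2009) and Barrera and Gobet (2021) derived fast rates from covering numbers; the latter obtain roughly $\log n/n$. Such bounds do not identify the true variance. Bresler *et al.* (2020) showed that a factor of the mixing time is unavoidable in the worst case.

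The closest result on the true variance is that of Ziemann *et al.* (2023). For least squares with $\beta$-mixing data, they recover the central limit variance up to a constant, with probability $1-\delta$. They require, among other conditions, at least $c(D+\kappa\log(1/\delta))$ blocks of data, where $\kappa$ bounds the fourth moments of the normalized features in every direction. A single sufficiently rare direction violates this condition. Ziemann *et al.* (2024) treat more general classes, again under a norm equivalence.

Our proof borrows several ideas:

- splitting a sample into independent classes (Hoeffding, 1963; Janson, 2004);
- offset processes (Liang *et al.*, 2015);
- the exchangeability bound for leverages (Forster and Warmuth, 2002; Mourtada and Rosasco, 2022);
- reweighting to reduce leverage (Cohen *et al.*, 2015);
- dimension-free matrix concentration (Minsker, 2017).

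We add three steps. Lemma 4 lets each half of a sample supply the offset for the other half. Lemma 5 bounds the cost of reweighting by the tail of the leverage instead of the whole dimension. The decomposition (10) combines the two without losing the leading constant.

## 3 Additive model with random networks

Let $\rho$ be a distribution on $\mathcal X\times[-k,k]$ with regression function $f_\rho$. Given the activation $\phi$ and the hidden weights $v_{tj}$, put

$$\Phi(\mathbf x)=\big(\phi(v_{tj},x_j)\big)_{t\le h,\,j\le d}\in\mathbb R^{hd},\qquad f_{\mathbf a}=\mathbf a^{\mathrm T}\Phi,\qquad \mathcal M_h=\{f_{\mathbf a}:\mathbf a\in\mathbb R^{hd}\}.$$

FNAM returns $f_{\mathbf z}=f_{\mathbf a_{\mathbf z}}$, where

$$\mathbf a_{\mathbf z}=\arg\min_{\mathbf a}\big\{P_n(y-f_{\mathbf a})^2+\gamma\|\mathbf a\|^2\big\},\qquad\gamma>0. \tag{2}$$

The clipping operation is $\pi(f)=\max(-k,\min(f,k))$. The approximation term in (1) is

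$$\mathcal D(\gamma)=\min_{\mathbf a}\big\{\|f_{\mathbf a}-f_\rho\|^2+\gamma\|\mathbf a\|^2\big\}.$$

Let $\mathbf a_\gamma$ be the minimizer, $f_\gamma=f_{\mathbf a_\gamma}$ and $\xi=y-f_\gamma(\mathbf x)$.

The hidden weights are independent of the data, and we condition on them. Our bounds hold for each draw, so they can also be averaged over the weights. We assume only $P\|\Phi\|^2<\infty$, which is automatic for bounded activations such as tanh. The form of $\Phi$ plays no other role, so the version of FNAM with shared output weights is covered as well.

## 4 Generalization ability analysis

**Definition:** A stationary process $\{Z_i\}_{i\ge1}$ with marginal $\rho$ is $m$-dependent if $(Z_1,\dots,Z_i)$ is independent of $(Z_{i+m+1},Z_{i+m+2},\dots)$ for every $i$.

The case $m=0$ is i.i.d. sampling. Every process admitted by Wang *et al.* (2018) satisfies this definition.

Let $\Sigma=P[\Phi\Phi^{\mathrm T}]$ and $H=\Sigma+\gamma I$. The leverage and the effective dimension are

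$$q=\Phi^{\mathrm T}H^{-1}\Phi,\qquad N=Pq=\operatorname{tr}(\Sigma H^{-1})\le \dim\mathcal M_h\le hd .$$

**Definition:** For $\tau>0$ and $K\ge2k$, let $\xi_K=\xi\,1\{|\xi|\le K\}$. The *rare dimension* and the *variance* are

$$T=P\big[q\,1\{q>\tau\ \text{or}\ |\xi|>K\}\big],\qquad \sigma_n^2=n\,E\big\|(P_n-P)[\xi_K\Phi]\big\|^2_{H^{-1}} .$$

Clearly $T\le N$. Writing $\zeta_i$ for the centered value of $H^{-1/2}\xi_K\Phi$ at $Z_i$, we have

$$\sigma_n^2=\sum_{|j|\le m}\Big(1-\frac{|j|}n\Big)E\,\zeta_1^{\mathrm T}\zeta_{1+|j|}.$$

If $K\ge k+\|f_\gamma\|_\infty$, the truncation is inactive. The limit $\sigma_\infty^2$ is then the total variance of the normalized score in the central limit theorem.

We bound the quantity

$$\Delta_n=E\big[\|\pi(f_{\mathbf z})-f_\rho\|^2+\gamma\|\mathbf a_{\mathbf z}\|^2\big]-\mathcal D(\gamma).$$

Keeping the penalty on the left only strengthens the result.

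**Theorem 1:** *Let $f_{\mathbf z}$ be defined by (2) from $n\ge m+1$ observations of an $m$-dependent process. For all $\gamma>0$, $\varepsilon\in(0,1]$, $\tau>0$ and $K\ge2k$,*

$$\Delta_n\le(1+\varepsilon)\frac{\sigma_n^2}{n}+\frac{192K^2\,T}{\varepsilon\nu}+\frac{5k^2N}{\exp\{\varepsilon^2\nu/(384\tau)\}-1}. \tag{3}$$

*Moreover,*

$$\Delta_n\le\frac{40k^2N}{\nu}. \tag{4}$$

The estimator does not depend on $\varepsilon,\tau,K$, so (3) may be minimized over them. With

$$\tau_*=\frac{\varepsilon^2\nu}{384\log(1+\nu^2)},$$

the last term of (3) equals $5k^2N/\nu^2$. The logarithm only decides which points count as rare. Indeed, $\sigma_n^2/n\le K^2N/\nu$ by (7) below, so (3) with $\tau=\tau_*$, $K=2k$ and $\varepsilon=1$ already gives (4) up to a constant.

Inequality (4) improves the rate in (1) from $\sqrt{\log\nu/\nu}$ to $1/\nu$, uniformly in $\gamma$. For genotypes in $\{0,1,2\}^d$, the additive functions form a space of dimension $2d+1$. Thus $\Delta_n\le40k^2(2d+1)/\nu$ for any number of hidden nodes.

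The further gain from (3) is easiest to see without regularization.

**Corollary 2:** *Suppose in addition that $\Phi$ is bounded, $f_\rho\in\mathcal M_h$ and $y_i=f_\rho(\mathbf x_i)+\eta_i$, where the $\eta_i$ are i.i.d., centered, independent of the inputs, and of variance $\sigma_\eta^2$. Let $r=\operatorname{rank}\Sigma$, $q_0=\Phi^{\mathrm T}\Sigma^{+}\Phi$ (with the pseudoinverse) and $T_0=P[q_01\{q_0>\tau_*\}]$. The minimum-norm least squares fit $f_{\mathbf z,0}$ satisfies*

$$E\|\pi(f_{\mathbf z,0})-f_\rho\|^2\le(1+\varepsilon)\frac{\sigma_\eta^2\,r}{n}+\frac{1728k^2T_0}{\varepsilon\nu}+\frac{5k^2r}{\nu^2}. \tag{5}$$

For example, let the inputs take $r$ values with linearly independent feature vectors. Then $q_0$ is the reciprocal of the probability of the input, and $T_0$ counts the values of probability below $1/\tau_*$. If $T_0=O(1)$ for $\varepsilon=1$, then $r\le\tau_*+T_0=O(\nu)$, and (5) is

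$$O\big(\sigma_\eta^2r/n+k^2/\nu\big).$$

Worst-case bounds give at best $k^2r/\nu$. If one value has probability $n^{-2}$, then $\kappa\ge n^2$, and the burn-in condition of Ziemann *et al.* (2023) fails for large $n$.

We now prepare the proof. Each residue class of $\{1,\dots,n\}$ modulo $m+1$ consists of at least $\nu$ i.i.d. observations, and $P_n$ is a convex combination of the empirical measures $P^{(c)}$ of these classes. Hence, for any convex functional $F$,

$$EF(P_n)\le\max_c EF(P^{(c)}). \tag{6}$$

In particular, for a vector-valued function $\mathbf g$ and $B\succeq0$,

$$E\|(P_n-P)\mathbf g\|_B^2\le P\|\mathbf g\|_B^2/\nu. \tag{7}$$

The proof of Theorem 1 uses $m$-dependence only through this partition. The classes may therefore be coupled in any way.

Two known inequalities are needed.

**Lemma 3:** *(a) (Meir and Zhang, 2003) Let $e_i$ be finitely many independent uniform signs. If $|g_i(\mathbf u)-g_i(\mathbf u')|\le|\tilde g_i(\mathbf u)-\tilde g_i(\mathbf u')|$ for all $i,\mathbf u,\mathbf u'$, then for any function $Q$,*

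$$E\sup_{\mathbf u}\Big\{\sum_ie_ig_i(\mathbf u)-Q(\mathbf u)\Big\}\le E\sup_{\mathbf u}\Big\{\sum_ie_i\tilde g_i(\mathbf u)-Q(\mathbf u)\Big\}.$$

*(b) (Tropp, 2012, Lemma 3.4) For finitely many independent bounded symmetric random matrices $M_i$,*

$$E\operatorname{tr}\exp\Big(\sum_iM_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log Ee^{M_i}\Big).$$

Define the clipped loss $\ell_{\mathbf u}=(y-\pi(f_\gamma+f_{\mathbf u}))^2$. Since $|y|\le k$,

$$0\le\ell_{\mathbf u}\le\min\{4k^2,(\xi-f_{\mathbf u})^2\},\qquad|\ell_{\mathbf u}-\ell_{\mathbf u'}|\le4k|f_{\mathbf u}-f_{\mathbf u'}|. \tag{8}$$

A *weight* is a measurable function $\lambda$ of $z$ with values in $[0,1]$. We write $\Sigma_\lambda=P[\lambda\Phi\Phi^{\mathrm T}]$ and $\hat\Sigma_\lambda=P_n[\lambda\Phi\Phi^{\mathrm T}]$. The next uniform estimate takes the place of covering numbers.

**Lemma 4:** *For a weight $\lambda$ and a positive definite matrix $B$, let*

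$$\Psi(\lambda,B)=\sup_{\mathbf u}\big\{(P-P_n)[\lambda\ell_{\mathbf u}]-P_n[\lambda f_{\mathbf u}^2]-\|\mathbf u\|_B^2\big\}.$$

*Then*

$$E\Psi(\lambda,B)\le\frac{40k^2}{\nu}\operatorname{tr}\big(\Sigma_\lambda(\Sigma_\lambda+B)^{-1}\big).$$

**Proof:** The functional $\Psi$ is convex in $P_n$. By (6), it suffices to treat $s\ge1$ i.i.d. observations and prove the bound with $s$ in place of $\nu$.

Split the indices into sets $I_1,I_2$ of sizes $\lceil s/2\rceil,\lfloor s/2\rfloor$. With $\psi=\sqrt\lambda\,\Phi$ and $\psi_i=\psi(Z_i)$, put

$$A_l=\sum_{i\notin I_l}\psi_i\psi_i^{\mathrm T}+\frac s2B,\qquad l=1,2.$$

Since $A_1+A_2=s(\hat\Sigma_\lambda+B)$, we have $s\Psi\le\Psi_1+\Psi_2$, where

$$\Psi_l=\sup_{\mathbf u}\Big\{\sum_{i\in I_l}\big(P[\lambda\ell_{\mathbf u}]-(\lambda\ell_{\mathbf u})(Z_i)\big)-\|\mathbf u\|_{A_l}^2\Big\}.$$

Fix $l$, and let $E'$ denote expectation given the observations outside $I_l$. Under this conditioning $A_l$ is fixed. Set $g=\psi^{\mathrm T}A_l^{-1}\psi$ and $\lambda'=\lambda1\{g\le1/4\}$.

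By (8), the part of the sum with weight $\lambda-\lambda'$ is at most $4k^2|I_l|\,\rho\{g>1/4\}$ for every $\mathbf u$. For the part with weight $\lambda'$, we symmetrize with an independent copy of the observations in $I_l$ and then apply Lemma 3(a). This bounds its expected supremum, including the quadratic term, by

$$\begin{aligned}
2E'\sup_{\mathbf u}\Big\{\sum_{i\in I_l}e_i(\lambda'\ell_{\mathbf u})(Z_i)-\tfrac12\|\mathbf u\|_{A_l}^2\Big\}
&\le2E'\sup_{\mathbf u}\Big\{4k\sum_{i\in I_l}e_i(\lambda'f_{\mathbf u})(Z_i)-\tfrac12\|\mathbf u\|_{A_l}^2\Big\}\\
&=16k^2E'\Big\|\sum_{i\in I_l}e_i(\lambda'\Phi)(Z_i)\Big\|^2_{A_l^{-1}}\\
&\le16k^2|I_l|\,P[g1\{g\le1/4\}].
\end{aligned}$$

As $\min(16g,4)\le20g/(1+g)$, the two parts give

$$E\Psi_l\le20k^2|I_l|\;EP\Big[\frac g{1+g}\Big].$$

By the Sherman–Morrison formula, $g/(1+g)=\psi^{\mathrm T}(A_l+\psi\psi^{\mathrm T})^{-1}\psi$. Let $j=s-|I_l|+1\ge s/2$, and let $C$ be a sum of $j$ independent copies of $\psi\psi^{\mathrm T}$. The map $C\mapsto\operatorname{tr}(C(C+sB/2)^{-1})$ is concave. Exchangeability and Jensen's inequality yield

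$$EP\Big[\frac g{1+g}\Big]=\frac1jE\operatorname{tr}\big(C(C+\tfrac s2B)^{-1}\big)\le\operatorname{tr}\big(\Sigma_\lambda(j\Sigma_\lambda+\tfrac s2B)^{-1}\big)\le\frac2s\operatorname{tr}\big(\Sigma_\lambda(\Sigma_\lambda+B)^{-1}\big).$$

Summing over $l$ and dividing by $s$ proves the lemma. □

For a weight $\omega$, write

$$S=\Sigma_\omega+\gamma I,\qquad t=P[(1-\omega)q]=\operatorname{tr}\big((H-S)H^{-1}\big).$$

Since $S^{-1}\succeq H^{-1}$ and $\Sigma_\omega\preceq S$,

$$P\big[\omega\,\Phi^{\mathrm T}(S^{-1}-H^{-1})\Phi\big]\le\operatorname{tr}\big(S(S^{-1}-H^{-1})\big)=t. \tag{9}$$

Reducing the weight of some points raises the leverage of the others. The next lemma shows that this cascade costs only a factor of two.

**Lemma 5:** *There is a weight $\omega$, vanishing on $\{|\xi|>K\}$, such that $\omega\,\Phi^{\mathrm T}S^{-1}\Phi\le3\tau$ everywhere and $t\le2T$.*

**Proof:** For $M\succeq\gamma I$, define

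$$\omega_M=1\{|\xi|\le K\}\min\Big\{1,\frac{3\tau}{\Phi^{\mathrm T}M^{-1}\Phi}\Big\},\qquad F(M)=\Sigma_{\omega_M}+\gamma I,$$

where the minimum is $1$ if $\Phi=0$. The map $F$ preserves the order $\preceq$ and satisfies $\gamma I\preceq F(M)\preceq H$. It is continuous by dominated convergence. Hence $H,F(H),F(F(H)),\dots$ decrease to a fixed point $S$. The weight $\omega=\omega_S$ has the first two properties.

On the set $V=\{q\le\tau,\ |\xi|\le K,\ \omega<1\}$ we have $\omega\,\Phi^{\mathrm T}S^{-1}\Phi=3\tau$. Therefore, on $V$,

$$\omega\,\Phi^{\mathrm T}(S^{-1}-H^{-1})\Phi\ge2\tau\ge2q.$$

By (9), $P[q1_V]\le t/2$. It follows that $t\le T+P[q1_V]\le T+t/2$. Since $t\le N<\infty$, we get $t\le2T$. □

**Lemma 6:** *Let $L,\delta>0$, and let $\omega$ be a weight with $\omega\,\Phi^{\mathrm T}S^{-1}\Phi\le L$. With $b=\delta^2\nu/(2L)$, the event $\mathcal A=\{\Sigma_\omega-\hat\Sigma_\omega\preceq\delta S\}$ satisfies*

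$$\Pr(\mathcal A^c)\le\frac{N}{e^b-1}.$$

**Proof:** Put $W=\omega S^{-1/2}\Phi\Phi^{\mathrm T}S^{-1/2}$, $\Theta=PW$ and $\theta=\delta\nu/L$. Then $W^2\preceq LW$ and $0\preceq\Theta\preceq I$. Also $\operatorname{tr}\Theta\le N$, because $\Sigma_\omega\preceq\Sigma$.

Consider a class of size $s\ge\nu$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log x\le x-1$, we obtain

$$s\log Pe^{-\theta W/s}\preceq-\theta\Theta+\frac{\theta^2L}{2s}\Theta\preceq-\theta\Theta+b\Theta.$$

Apply Lemma 3(b) within each class, with $\theta\Theta$ as an extra deterministic summand. Then apply (6) to the convex function $\operatorname{tr}\exp$. For $Y=\Theta-P_nW$ this gives $E\operatorname{tr}e^{\theta Y}\le\operatorname{tr}e^{b\Theta}$. Since $EY=0$,

$$E\operatorname{tr}(e^{\theta Y}-\theta Y-I)\le\operatorname{tr}(e^{b\Theta}-I)\le(e^b-1)N.$$

The trace on the left is nonnegative. On $\mathcal A^c$, the matrix $\theta Y$ has an eigenvalue above $\theta\delta=2b$, so this trace is at least $e^{2b}-2b-1\ge(e^b-1)^2$. Markov's inequality finishes the proof. □

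**Proof of Theorem 1:** Let $\mathbf u=\mathbf a_{\mathbf z}-\mathbf a_\gamma$. Then $\Delta_n=ER$, where

$$R=P\ell_{\mathbf u}+\gamma\|\mathbf a_{\mathbf z}\|^2-P\xi^2-\gamma\|\mathbf a_\gamma\|^2.$$

The objective in (2) is quadratic, so its value at $\mathbf a_\gamma$ exceeds its minimum by exactly $P_nf_{\mathbf u}^2+\gamma\|\mathbf u\|^2$. Using this identity to eliminate $\gamma\|\mathbf a_{\mathbf z}\|^2-\gamma\|\mathbf a_\gamma\|^2$, we get

$$R=P[\ell_{\mathbf u}-\xi^2]+P_n[\xi^2-(\xi-f_{\mathbf u})^2-f_{\mathbf u}^2]-\gamma\|\mathbf u\|^2.$$

Let $\omega$ be any weight vanishing on $\{|\xi|>K\}$, and let $\lambda=1-\omega$. Split both brackets according to $1=\omega+\lambda$. Apply $\ell_{\mathbf u}\le(\xi-f_{\mathbf u})^2$ to the $\omega$-part of the first bracket and to the $\lambda$-part of the second. With

$$G=(P_n-P)[\omega\xi\Phi],\qquad U=(P_n-P)[\lambda\xi^2],$$

the result is

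$$R\le\Big(2G^{\mathrm T}\mathbf u-\|\mathbf u\|_S^2+2\mathbf u^{\mathrm T}(\Sigma_\omega-\hat\Sigma_\omega)\mathbf u\Big)+\Big((P-P_n)[\lambda\ell_{\mathbf u}]-P_n[\lambda f_{\mathbf u}^2]\Big)+U. \tag{10}$$

Since $P\xi^2<\infty$ and $\lambda$ is deterministic, $EU=0$.

For $\omega=0$, inequality (10) gives $R\le\Psi(1,\gamma I)+U$. Lemma 4 then proves (4).

For general $\omega$, put $\delta=\varepsilon/8$, $\Psi=\Psi(\lambda,\delta S)$ and $\mathcal A=\{\Sigma_\omega-\hat\Sigma_\omega\preceq\delta S\}$. On $\mathcal A$, inequality (10) gives

$$R\le2G^{\mathrm T}\mathbf u-(1-3\delta)\|\mathbf u\|_S^2+\Psi+U\le\frac{\|G\|^2_{S^{-1}}}{1-3\delta}+\Psi+U.$$

To handle $\mathcal A^c$, compare $\mathbf a_{\mathbf z}$ with $\mathbf a=0$ in (2). This shows $\gamma\|\mathbf a_{\mathbf z}\|^2\le k^2$, and hence $R\le5k^2-P\xi^2$. Evaluating the supremum $\Psi$ at zero and using $0\le\ell_0\le\xi^2$, we also have

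$$\Psi+U\ge(P_n-P)[\lambda(\xi^2-\ell_0)]\ge-P\xi^2.$$

Thus $R\le5k^2+\Psi+U$ always. Combining the two cases,

$$\Delta_n\le\frac{E\|G\|^2_{S^{-1}}}{1-3\delta}+E\Psi+5k^2\Pr(\mathcal A^c). \tag{11}$$

We bound the first two terms in turn. Write $G=(P_n-P)[\xi_K\Phi]-(P_n-P)[\lambda\xi_K\Phi]$. By Young's inequality and (7),

$$E\|G\|^2_{H^{-1}}\le(1+\delta)\frac{\sigma_n^2}n+\Big(1+\frac1\delta\Big)\frac{K^2t}\nu.$$

By (7) with $B=S^{-1}-H^{-1}$, followed by (9),

$$E\|G\|^2_{S^{-1}}-E\|G\|^2_{H^{-1}}\le\frac{K^2t}\nu.$$

Next, $\Sigma_\lambda+\delta S\succeq\delta H$ and $\operatorname{tr}(\Sigma_\lambda H^{-1})=t$. Lemma 4 and $K\ge2k$ therefore give

$$E\Psi\le\frac{40k^2t}{\delta\nu}\le\frac{80K^2t}{\varepsilon\nu}.$$

For $\varepsilon\le1$ we have $(1+\delta)/(1-3\delta)\le1+\varepsilon$ and $(2+1/\delta)/(1-3\delta)\le16/\varepsilon$. Substituting into (11),

$$\Delta_n\le(1+\varepsilon)\frac{\sigma_n^2}n+\frac{96K^2t}{\varepsilon\nu}+5k^2\Pr(\mathcal A^c).$$

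Finally, take $\omega$ from Lemma 5, so that $t\le2T$. Lemma 6 applies with $L=3\tau$ and $b=\varepsilon^2\nu/(384\tau)$. This proves (3). □

**Proof of Corollary 2:** Take $K=3k$ and $\tau=\tau_*$ in (3), drop the penalty on the left, and let $\gamma\downarrow0$.

Almost surely $\Phi$ lies in the range of $\Sigma$, on which $H^{-1}$ increases to $\Sigma^+$. Hence $q\le q_0$ and $N\le r$. Since $f_\rho\in\mathcal M_h$ and $\Phi$ is bounded, $\mathcal D(\gamma)\to0$ and $f_\gamma\to f_\rho$ in $L^\infty_{\rho_{\mathcal X}}$. For small $\gamma$ it follows that $|\xi|\le3k$ almost surely, and so $T\le T_0$. Moreover,

$$\sigma_n^2\to nE\|P_n[\eta\Phi]\|^2_{\Sigma^+}=\sigma_\eta^2r.$$

The ridge solution tends to the minimum-norm least squares solution, so bounded convergence gives (5). □

## 5 Optimality results

### 5.1 Exactness of the variance term

The coefficient of $\sigma_n^2/n$ in (3) cannot be reduced below one.

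**Theorem 7:** *Fix the process and $\gamma>0$, and take $K=2k$. If $\Phi$ is bounded and $\|f_\gamma\|_\infty<k$, then $n\Delta_n\to\sigma_\infty^2$.*

**Proof:** Here $\xi_K=\xi$. For a fixed $\tau>\|q\|_\infty$ we have $T=0$, and the last term of (3) is exponentially small in $n$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ gives $\limsup n\Delta_n\le\sigma_\infty^2$.

For the lower bound, put $\hat\Sigma=P_n[\Phi\Phi^{\mathrm T}]$ and $G=(P_n-P)[\xi\Phi]$. The normal equations give $P[\xi\Phi]=\gamma\mathbf a_\gamma$ and $\mathbf u=(\hat\Sigma+\gamma I)^{-1}G$.

Fix $\delta\in(0,1)$. For a small enough $c>0$, independent of $n$, the event $\mathcal B=\{\|\hat\Sigma-\Sigma\|\le c,\ \|G\|\le c\}$ implies

$$\|f_{\mathbf z}\|_\infty\le k\qquad\text{and}\qquad\|\mathbf u\|_H^2\ge(1-\delta)\|G\|^2_{H^{-1}}.$$

On $\mathcal B$ no clipping occurs, so $R=\|\mathbf u\|_H^2$. Hoeffding's inequality, applied entrywise in each residue class, shows that $\Pr(\mathcal B^c)$ is exponentially small in $n$. Both $R$ and $G$ are uniformly bounded. Hence $n\Delta_n\ge(1-\delta)\sigma_n^2-o(1)$, and we let $\delta\downarrow0$. □

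### 5.2 Necessity of the rare dimension

The next result concerns noiseless data and arbitrary estimators. For independent data, the need for $k^2$ in noiseless problems was shown by Mourtada *et al.* (2021). We obtain the factor $m+1$ with a stationary process built from sliding-window minima, a device taken from Schleimer *et al.* (2003).

**Theorem 8:** *Let $2\le r\le\dim\mathcal M_h$ and $n\ge m+1$. For every estimator $\hat f$ there is a stationary $m$-dependent process, with at most $r$ input values and with $y=f_\rho(\mathbf x)\in[-k,k]$ and $f_\rho\in\mathcal M_h$, such that*

$$E\|\hat f-f_\rho\|^2\ge\frac{k^2}2\min\Big\{1,\frac{r-1}{10\nu}\Big\}.$$

**Proof:** Choose $\mathbf x^{(1)},\dots,\mathbf x^{(r)}$ with linearly independent feature vectors. Let $\rho_{\mathcal X}$ give mass $p=1/\max\{r-1,10\nu\}$ to each of the first $r-1$ points, and the remaining mass to the last. Draw independent uniform signs $s_1,\dots,s_{r-1}$. Choose $f_\rho\in\mathcal M_h$ with $f_\rho(\mathbf x^{(l)})=ks_l$ for $l<r$ and $f_\rho(\mathbf x^{(r)})=0$.

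Let $\mathbf w_j\sim\rho_{\mathcal X}$ and $U_j\sim\mathcal U(0,1)$, $j\ge1$, be independent of each other and of the signs. Put

$$J_i=\arg\min_{i\le j\le i+m}U_j,\qquad\mathbf x_i=\mathbf w_{J_i},\qquad y_i=f_\rho(\mathbf x_i).$$

For each choice of signs, this process is stationary and $m$-dependent, with input marginal $\rho_{\mathcal X}$.

We can have $J_i\ne J_{i+1}$ only if the smallest of $U_i,\dots,U_{i+m+1}$ is the first or the last. This has probability $2/(m+2)$. The expected number of distinct indices among $J_1,\dots,J_n$ is therefore at most

$$1+\frac{2(n-1)}{m+2}\le1+2(\nu+1)\le5\nu.$$

Consequently, each $\mathbf x^{(l)}$ with $l<r$ appears in the sample with probability at most $5\nu p\le1/2$.

When $\mathbf x^{(l)}$ does not appear, $s_l$ is uniform given the data, so the conditional squared error at that point is at least $k^2$. The risk averaged over the signs is thus at least $(r-1)pk^2/2$. Some choice of signs has at least this risk. □

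For $r\le10\nu$, this lower bound is of order $k^2r/\nu$, which matches (4) as $\gamma\downarrow0$. In the same example the first term of (5) vanishes and the third is of lower order. Since $T_0\le r$, the term $k^2T_0/\nu$ cannot be improved by more than a constant factor for fixed $\varepsilon$.

## 6 Conclusion

The error of FNAM under $m$-dependence is bounded by the approximation error, the central limit variance and a price of order $1/\nu$ per rare dimension, up to a lower-order remainder. The bound holds for all input distributions, and in the worst case it gives the optimal order $k^2N/\nu$.

The results concern bounded responses and expected risk, so they do not cover the high-probability, $\beta$-mixing setting of Ziemann *et al.* (2023). Some restriction of this kind is needed, because clipped least squares can have constant excess risk with constant probability even for independent data (Mourtada *et al.*, 2021). We have not optimized the numerical constants, and we do not know whether the logarithm in the threshold $\tau_*$ can be removed.
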